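# The Time Cost of Holonomy in Vector-Valued Gossip

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayram, Belabbas and Başar study gossip among $n$ agents with states in $\mathbb R^m$ along *allowable sequences*, which repeat each cycle of the network until a weight vector $w$ returns to itself. We show that, in the worst case, this restriction cannot be relaxed and its cost cannot be avoided. For all $n,m\ge5$ we construct doubly stochastic local matrices on the ring, $w$-holonomic at a fixed basepoint, for which a sequence of edges has the average consensus matrix as an accumulation point if and only if it is an exhaustive allowable sequence. Every sequence that comes closer than $1/n$ to this matrix has $\exp(\Omega(\sqrt{N\ln N}))$ steps, where $N=nm$. We prove a matching upper bound for all $w$-holonomic networks whose positive flows are at least $N^{-2}$. In this class, whose limits may leave some coordinates unaveraged, the worst-case length of the best schedule at accuracy $1/N$ is $\exp((1+o(1))\sqrt{N\ln N})$. Finally, we give three-agent networks of growing dimension on which agreement is reached at a dimension-free rate, while agreement on the $w$-weighted average takes superpolynomial time even at constant accuracy.

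**Keywords:** Consensus; Gossiping; Holonomy; Products of Stochastic Matrices; Lower Bounds; Landau's Function

## 1 Introduction

In a gossip process, two neighboring agents at a time update their states by a fixed stochastic matrix attached to their edge. For scalar states and positive weights, Chen, Belabbas and Liu [2] proved that trivial holonomy around cycles makes the limit the same for all spanning sequences of edges.

Bayram, Belabbas and Başar [1] admit vector states and zero weights. A weight vector $w$ may then need several laps around a cycle to return to itself. This number of laps is the *$w$-order* of the cycle. Their convergence theorem applies to the sequences that are read off a *derived graph*. Once such a sequence enters a cycle, it must complete as many laps as the $w$-order. The authors point out that this is a drawback relative to [2]. It leads to three questions, all for a fixed set of local matrices.

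1. Can the theorem be extended to a larger class of sequences?
2. When the $w$-order is large, can another sequence reach the same limit much sooner?
3. How long can the best sequence be?

Our contributions are as follows.

- The answer to the first two questions is no in general. On a ring with states of any dimension $m\ge5$, the derived graph can describe *all* sequences that achieve average consensus. No sequence then reaches error below $1/n$ within a full period, and the period is superpolynomial in $n$ (Theorem 1).
- On every $w$-holonomic network, the best sequence is no longer than the largest $w$-order times a polynomial in $N$ and the inverse of the smallest flow, up to a logarithm (Theorem 2). When the flows are at least $N^{-2}$, this answers the third question, including the constant in the exponent (Corollary 2.1).
- If $m$ grows, a superpolynomial bound holds already for three agents, a rank-one limit, constant accuracy and holonomy at every basepoint (Theorem 3).

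Section 2 fixes the model, Section 3 states the results, Section 4 proves them, and Section 5 lists what remains open.

**Literature Review.** For the usual averaging algorithms, convergence takes polynomial time. See [4] for randomized gossip, and [5] for doubly stochastic matrices with positive diagonals under bounded connectivity intervals. The follow-up [3] to [1] designs $w$-holonomic matrices for prescribed clusters and weights.

Without positive diagonals, exponential lengths arise when one asks whether *every* sequence reaches consensus [7, 8]. Our question concerns the *best* sequence, and the closest result is that of Chevalier, Hendrickx and Jungers [6]. They show that if some sequence of $N\times N$ stochastic matrices reaches consensus, then some product of at most $(N^3-N)/6$ factors has a positive column. There the consensus value is not prescribed. Shortest entrywise positive products can be superpolynomially long when zero rows or columns are permitted, but have length $O(N^3)$ otherwise [9, 10]. The matrices constructed here have no zero row or column. We know of no earlier superpolynomial lower bound on the best sequence for reaching a prescribed average.

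Cycles of distinct prime lengths are a standard device for lower bounds in automata theory, and we borrow it. The work here lies in making pairwise updates of bounded dimension enforce the counting, subject to holonomy, while still averaging every coordinate. Our upper bound adapts the variance argument of Nedić, Olshevsky, Ozdaglar and Tsitsiklis [5]. The partition that appears in it is akin to the one of Protasov and Voynov [11].

**Notations and conventions.** We write $[m]=\{1,\dots,m\}$. The vector of ones is $\mathbf 1$, the indicator of a set $S$ is $\mathbf 1_S$, and $J=\frac1n\mathbf 1\mathbf 1^\top\in\mathbb R^{n\times n}$. Weight vectors are rows with positive entries summing to one, and $w(S)=w\mathbf 1_S$.

The matrix norm $\|\cdot\|_\infty$ is the largest absolute row sum. For stochastic matrices $P$ and $L$, applying $P-L$ to $2\cdot\mathbf 1_S-\mathbf 1$ gives
$$\|P-L\|_\infty\ge2\,\|(P-L)\mathbf 1_S\|_\infty. \tag{1}$$

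Landau's function $g(N)$ is the largest least common multiple of positive integers with sum at most $N$. It satisfies $\ln g(N)\sim\sqrt{N\ln N}$ [12].

## 2 Preliminaries

**Gossip Process.** Let $G$ be a simple, connected, bridgeless graph on $n\ge3$ agents, each with a state in $\mathbb R^m$. Coordinate $i$ of agent $v$ is the *slot* $(v,i)$, so there are $N=nm$ slots. Each edge $e$ carries a *local stochastic matrix* $A_e\in\mathbb R^{N\times N}$. It is the direct sum of a row stochastic matrix on the slots of the two endpoints and the identity on the other slots.

A *schedule* is any finite or infinite sequence of edges $\gamma=f_1f_2\cdots$, listed in order of execution. We set $P_\gamma(t)=A_{f_t}\cdots A_{f_1}$, and write $P_\gamma$ for the whole product when $\gamma$ is finite.

**Holonomy.** We recall the definitions of [1]. Cycles are directed and have length at least three, so the two orientations of a ring are distinct cycles. A cycle $C$ with a basepoint is a finite schedule. Its *$w$-order* and *orbit* are
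$$\operatorname{ord}_wC=\min\{k\ge1: wP_C^k=w\},\qquad \mathcal O_w^C=\{wP_C^k:k\ge0\}.$$
The network is *$w$-holonomic* if every cycle has a finite $w$-order and the orbits of distinct cycles meet only in $w$.

Moving the basepoint may change the periodic weight vector [1, Lemma 1]. As in [1, Example 3.1], we therefore fix one basepoint for each cycle.

**Allowable Sequences.** The derived graph of a $w$-holonomic network consists of directed loops through $w$, one of length $\operatorname{ord}_wC$ for each cycle $C$. Traversing this loop executes the *block* $C^{\operatorname{ord}_wC}$, that is, $\operatorname{ord}_wC$ consecutive laps of $C$.

A schedule is *allowable* if it is a concatenation of blocks. It is *exhaustive* if every block occurs infinitely often. When all orders exceed one, the exhaustive allowable schedules correspond to the infinite exhaustive walks of [1] that start at $w$.

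**Flows.** For a block $f_1\cdots f_k$, put $\nu_t=wA_{f_k}\cdots A_{f_{t+1}}$, so that $\nu_0=\nu_k=w$. The *flows* of the block are the numbers $\nu_t(i)(A_{f_t})_{ij}$, where $1\le t\le k$ and $i,j$ are slots. We denote by $\eta$ the smallest positive flow of any block.

Taking $t=k$ shows that $\eta\le w_{\min}$. If the local matrices are doubly stochastic with positive entries at least $a$, then every entry of $\nu_t$ is at least $w_{\min}$, and so $\eta\ge a\,w_{\min}$.

**Products of Primes.** Take consecutive primes, starting just above a number $y=O(\sqrt F)$, for as long as their sum is at most $F$. Their product $K$ satisfies
$$\ln K\sim\sqrt{F\ln F}\qquad(F\to\infty). \tag{2}$$
Indeed, the prime number theorem gives $\sum_{p\le x}p\sim x^2/(2\ln x)$ and $\sum_{p\le x}\ln p\sim x$. The primes up to $y$ contribute $o(F)$ to the first sum and $O(\sqrt F)$ to the second, and the last prime taken is asymptotic to $\sqrt{F\ln F}$.

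## 3 Main Results

**Averaging time.** Run a uniform random walk on the derived graph, starting at $w$. Equivalently, concatenate independent uniformly chosen blocks. Let $\mathcal L$ be the set of accumulation points of the resulting products at the ends of blocks. Proposition 1 below shows that $\mathcal L$ is almost surely a fixed finite set.

**Definition 3.1 (Averaging Time).** The *averaging time* $\tau(\varepsilon)$ is the least length of a finite schedule $\gamma$ such that $\|P_\gamma-L\|_\infty\le\varepsilon$ for some $L\in\mathcal L$.

The schedule in this definition need not be allowable, and need not be a walk in $G$. A lower bound on $\tau$ thus applies even to a central planner who knows all the matrices.

**Main Theorem.** For $s\le m$, let $L_s$ be the matrix that replaces each of the first $s$ coordinates by its average over the agents and leaves the other coordinates unchanged. In particular, $L_m=J\otimes I_m$ is ordinary average consensus.

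**Theorem 1.** *Let $n\ge5$, $5\le s\le m$ and $m-s\le n$. On the ring with $n$ agents there are doubly stochastic local matrices with entries in $\{0,\frac12,1\}$, and a weight vector $w$, with the following properties.*

1. *With both orientations based at agent $0$, the network is $w$-holonomic, with $\mathcal L=\{L_s\}$ and $\eta\ge N^{-2}$. Both cycles have the same $w$-order $K\ge2$.*
2. *For an infinite schedule $\gamma$, the matrix $L_s$ is an accumulation point of $P_\gamma(t)$ if and only if $\gamma$ is allowable and exhaustive.*
3. *For every $\varepsilon<1/n$ we have $\tau(\varepsilon)>nK$.*
4. *Let $F=(n-3)\big(m-s+\lfloor\frac{s-1}2\rfloor\big)$, which is at least $2N/15$. Then $\ln K\sim\sqrt{F\ln F}$ as $N\to\infty$, uniformly in $n,m,s$.*

The second assertion is an exact converse to the scheduling hypothesis of [1]: on this network, no further schedule can be admitted. The third says that no schedule reaches error below $1/n$ in the time needed for one loop of the derived graph.

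**Example 3.1.** For $m=s=5$, the task is to average vectors in $\mathbb R^5$, and the lower bound is $\exp((1+o(1))\sqrt{2n\ln n})$. For $n=100$, the construction gives $K=2\cdot3\cdot5\cdots31$. Every schedule with error below $0.01$ then has more than $2\cdot10^{13}$ steps.

**The matching upper bound.** Up to polynomial factors, the $w$-order and the flows are the only obstacles to fast averaging.

**Theorem 2.** *Consider a $w$-holonomic network whose largest $w$-order is $K$. Then $K\le g(N)$, and for $0<\varepsilon<1$,*
$$\tau(\varepsilon)\le 5\,nK\,\frac{N^4}{\eta}\,\ln\frac1{\eta\varepsilon}.$$
*The bound is achieved by a finite allowable schedule.*

**Corollary 2.1.** *Let $\tau^*(N)$ be the largest value of $\tau(1/N)$ over all $w$-holonomic networks with at most $N$ slots and $\eta\ge N^{-2}$. Then*
$$\tau^*(N)=\exp\big((1+o(1))\sqrt{N\ln N}\big).$$

*Proof.* The upper bound follows from Theorem 2 and Landau's estimate. For the lower bound, apply Theorem 1 with $n=m=\lfloor\sqrt N\rfloor$ and $s=5$. Then $F=(n-3)(m-3)\sim N$, and $\eta\ge(nm(m+1))^{-1}\ge N^{-2}$ by the estimate in Section 4.3. ∎

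**Remark 1.** Vector states are needed in Theorem 1. Suppose that $m=1$, that the local matrices are doubly stochastic with positive entries at least $a$, and that some schedule has $J$ as an accumulation point. Then some schedule comes within $\varepsilon$ of $J$ in $O(n^5a^{-1}\ln(n/(a\varepsilon)))$ steps. We verify this in Section 4.4.

**Agreement versus agreement on the right value.** Theorem 1 uses a fixed basepoint, a limit with several clusters, and accuracy $1/n$. In growing dimension, all three features can be removed.

**Theorem 3.** *For all sufficiently large $m$, there are local stochastic matrices on the triangle and a weight vector $w$ with the following properties.*

1. *For every choice of a common basepoint for the two orientations, the network is $w$-holonomic and $\mathcal L=\{\mathbf 1w\}$. Every pointed cycle has the same $w$-order $K$, where $\ln K\sim\sqrt{(m/2)\ln m}$.*
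2. *For $0<\varepsilon<\frac14$ we have $\tau(\varepsilon)\ge K^{1-4\varepsilon}$.*
3. *A fixed schedule of three edges multiplies $\max_ix_i-\min_ix_i$ by at most $\frac{23}{24}$, for every state $x$.*

Hence the polynomial bound of [6] for reaching some consensus has no analogue for reaching a prescribed one.

## 4 Analysis and Proofs of Theorems

The idea behind Theorem 1 is the following. A clockwise lap averages some coordinates and advances a counter that is stored in the other coordinates. A counterclockwise lap averages the coordinates that hold this counter. Unless the counter has returned to its initial position, this mixes values that belong to different averages. Doubly stochastic updates can never undo such a mistake.

### 4.1 The Ring Network

Number the agents $0,\dots,n-1$ modulo $n$, and let $e_v=(v-1,v)$ for $1\le v\le n$. The two cycles based at $0$ are
$$C_+=e_1e_2\cdots e_n,\qquad C_-=e_ne_{n-1}\cdots e_1.$$
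Put $h=\lfloor(s-1)/2\rfloor$ and $q=s-h$, so that $2\le h<q$. Define the sets of coordinates
$$T=\{1,\dots,q\},\qquad T'=\{h+1,\dots,s\},\qquad U=\{q+1,\dots,m\}.$$
Then $T\cup T'=[s]$. We call the elements of $T\cap T'=\{h+1,\dots,q\}$ *middle* coordinates. There is at least one.

**Tracks.** List lexicographically the slots $(v,i)$ with $2\le v\le n-2$ and $i\in U$. There are $F$ of them. Take consecutive primes $p_1<\dots<p_r$, starting with the least prime greater than $m-s$, for as long as their sum is at most $F$. Since $F\ge2(m-s)+4$, Bertrand's postulate gives $r\ge1$. Set $K=p_1\cdots p_r$.

Cut from the list disjoint intervals $S_1,\dots,S_r$ of lengths $p_1,\dots,p_r$. These are the *tracks*. For every two consecutive slots of a track, assign their transposition to the edge $e_v$, where $v$ is the agent of the later slot. Both slots belong to endpoints of this edge.

Let $B_v$ perform the transpositions assigned to $e_v$, in any fixed order, and replace the values in $(v-1,i)$ and $(v,i)$ by their mean for every $i\in T$. These matrices have the following properties.

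- **(B1)** $B_v$ averages each coordinate in $T$ across $e_v$. Apart from this, it only permutes track slots at the endpoints of $e_v$. Track slots have coordinates in $U$ and do not lie at the agents $0,1,n-1$.
- **(B2)** Each of $B_n\cdots B_1$ and $B_1\cdots B_n$ acts on $S_j$ as a $p_j$-cycle. Each track contains a slot with coordinate in $\{q+1,\dots,s\}$, and contains slots with two different coordinates.

To check (B2), recall that the adjacent transpositions of an interval multiply to a full cycle in any order, because each factor joins two cycles. Consecutive slots in the list have different coordinates. At most $m-s<p_j$ consecutive slots have coordinates greater than $s$.

**Rotations.** Let $\theta$ be the permutation of $[m]$ that adds $h$ modulo $s$ on $[s]$ and fixes the other coordinates. Thus $\theta(T)=T'$, $\theta(q+1)=1$ and $\theta(s)=h$. Put $\theta_v=\theta$ for $v\ne0$. Let $\theta_0$ agree with $\theta$ except that
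$$\theta_0(q+1)=h,\qquad\theta_0(s)=1.$$
Let $\Theta_v$ be the permutation matrix that moves the content of $(v,i)$ to $(v,\theta_v(i))$ for all $i$. The local matrix $A_v$ of the edge $e_v$ is
$$A_1=\Theta_0\Theta_1B_1,\qquad A_v=\Theta_vB_v\Theta_{v-1}^{-1}\ \ (2\le v\le n-1),\qquad A_n=B_n\Theta_{n-1}^{-1}\Theta_0^{-1}. \tag{3}$$
These matrices are local and doubly stochastic, with entries in $\{0,\frac12,1\}$. We take
$$w_{(v,i)}=\frac{2i}{N(m+1)}.$$

Matrices that act on disjoint sets of agents commute, so the products along $C_+$ telescope:
$$A_v\cdots A_1=\Theta_0\Theta_v\,B_v\cdots B_1\ \ (1\le v\le n-1),\qquad P_{C_+}=B_n\cdots B_1. \tag{4}$$

Let $\Theta=\Theta_0\cdots\Theta_{n-1}$ and $B'_v=\Theta B_v\Theta^{-1}$. The matrix $B'_v$ averages the coordinates in $T'$ across $e_v$, and permutes only slots whose coordinates lie outside $T'$. We can rewrite (3) as
$$A_n=\Theta_0^{-1}\Theta_{n-1}^{-1}B'_n,\qquad A_v=\Theta_{v-1}^{-1}B'_v\Theta_v\ \ (2\le v\le n-1),\qquad A_1=B'_1\Theta_1\Theta_0. \tag{5}$$
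Consequently,
$$A_v\cdots A_n=\Theta_0^{-1}\Theta_{v-1}^{-1}\,B'_v\cdots B'_n\ \ (2\le v\le n),\qquad P_{C_-}=B'_1\cdots B'_n. \tag{6}$$

The following symmetry lets us treat one orientation only.

**Lemma 1.** *Relabel the slots by $(v,i)\mapsto(-v,\bar i)$, where $\bar i=s+1-i$ for $i\le s$ and $\bar i=i$ otherwise. The relabeled network again has the form (3), with matrices that satisfy (B1) and (B2). The relabeling exchanges $C_+$ and $C_-$, and preserves $L_s$ and the set of middle coordinates.*

*Proof.* The map $i\mapsto\bar i$ exchanges $T$ with $T'$, and conjugates $\theta^{-1}$ to $\theta$. It also conjugates $\theta_0^{-1}$ to $\theta_0$, because $\bar1=s$ and $\bar h=q+1$. The edge $e_v$ becomes $e_{n+1-v}$. Hence (5) turns into (3), with the relabeled $B'_{n+1-v}$ in the role of $B_v$.

The new tracks are the images of the old ones under $(v,i)\mapsto(-v,\overline{\theta(i)})$. This map preserves the set of agents $\{2,\dots,n-2\}$, permutes the coordinates $q+1,\dots,s$, and fixes the coordinates above $s$. So (B1) and (B2) persist. The last sentence of the lemma is immediate. ∎

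From now on we use only (3), (B1), (B2), and the fact that $w$ is an injective function of the coordinate. All of these survive the relabeling.

Let $\Pi$ be the permutation by which $P_{C_+}$ acts on the slots with coordinates in $U$.

**Lemma 2.** *If $K\mid k$, then $\Pi^k$ is the identity. If $K\nmid k$, then $\Pi^k$ moves into some track slot with coordinate $d\in\{q+1,\dots,s\}$ the content of a slot with another coordinate.*

*Proof.* The first claim follows from (B2). For the second, choose $j$ with $p_j\nmid k$. As $p_j$ is prime, $\Pi^k$ is a single cycle on $S_j$. By (B2), for some $d\in\{q+1,\dots,s\}$ the slots of $S_j$ with coordinate $d$ form a nonempty proper subset of $S_j$. This subset cannot be invariant. ∎

### 4.2 Legal Schedules

A *coloring* assigns an element of $[m]$ to each slot. The *standard* coloring gives $(v,i)$ the color $i$. Each $A_v$ consists of permutations and of averages over disjoint pairs of slots. We let the permutations carry the colors along. A step is *legal* if the two slots of each averaged pair have the same color, and a schedule is legal if all its steps are. Unless stated otherwise, we start from the standard coloring.

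Let $\chi_d$ be the indicator of the $n$ slots with coordinate $d$. After a legal schedule $\gamma$, the vector $P_\gamma\chi_d$ is the indicator of the slots of color $d$.

**Lemma 3.** *If a finite schedule $\gamma$ is not legal, then $\|P_\gamma-L_s\|_\infty\ge1/n$.*

*Proof.* Suppose that the first illegal step averages color $d$ with another color. Just after this step, the image of $\chi_d$ has entries in $\{0,\frac12,1\}$, has sum $n$, and has at least two entries equal to $\frac12$. The sum of its $n$ largest entries is therefore at most $n-\frac12$.

This sum is a convex function of the vector and is invariant under permutations. A doubly stochastic matrix is a convex combination of permutation matrices (Birkhoff's theorem [13]), so later steps cannot increase it. Hence $P_\gamma\chi_d$ is at most $1-\frac1{2n}$ in some slot with coordinate $d$. Since $L_s\chi_d=\chi_d$, the claim follows from (1). ∎

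Call a coloring *regular* if it is standard at the agents $0,1,n-1$ and if, for each middle coordinate $c$, the slots of color $c$ are exactly those with coordinate $c$. By (B1), a legal application of any $B_v$ preserves regularity. The notion is invariant under Lemma 1, once the colors are renamed by $i\mapsto\bar i$.

**Lemma 4.** *Every schedule that is legal from a regular coloring is a prefix of a concatenation of laps $C_+$ and $C_-$.*

*Proof.* By (4) and Lemma 1, the coloring is again regular after each complete legal lap. It thus suffices to prove the following. If $e_1\cdots e_v$ has been executed legally, where $0\le v\le n-1$, then the next legal edge can only be $e_{v+1}$, or $e_n$ in the case $v=0$. Lemma 1 then gives the same statement for partial laps of $C_-$.

For $v=0$ the current coloring is regular. For $v\ge1$, by (4), it is a regular coloring rotated by $\Theta_0\Theta_v$.

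Fix a middle coordinate $c$. Then $c-h$ and $c$ lie in $T$, and every $\theta_u$ maps $c-h$ to $c$ and $c$ to $c+h$. Suppose that the next edge is $e_u$. At the moment when the factor $B_u$ in (3) is applied, color $c$ occupies exactly one coordinate at each endpoint. If these two coordinates differ and one of them lies in $T$, the step is illegal. This settles three cases.

- If $2\le u\le n-1$ and $u\ne v+1$, color $c$ is in coordinate $c-h$ at agent $u-1$. At agent $u$ it is in coordinate $c$ or $c+h$.
- If $u=n$ and $1\le v\le n-2$, it is in coordinate $c-h$ at agent $n-1$, and in coordinate $c$ at agent $0$.
- If $u=1$ and $v\ge2$, it is in coordinate $c+h$ at agent $0$, and in coordinate $c$ at agent $1$.

The only remaining case is $u=v=1$. There the slot $(0,1)$ has color $\theta_0^{-1}(1)=s$, and the slot $(1,1)$ has color $\theta^{-1}(1)=q+1$. These colors differ because $h\ge2$, and $B_1$ averages the two slots. So this step is illegal too. ∎

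A legal schedule therefore has a choice only at the end of a lap. The next lemma shows that a change of direction leads to a dead end unless a block has just been completed.

**Lemma 5.** *The schedule $C_+^k$ is legal for every $k\ge0$. If $K\mid k$, it restores the standard coloring. If $K\nmid k$, then $C_+^k\,e_ne_{n-1}\cdots e_3$ is not legal. The mirror statements hold for $C_-$.*

*Proof.* By (4), a lap of $C_+$ amounts to applying $B_1,\dots,B_n$ in turn. These matrices average only within coordinates in $T$, and they never move the colors of these coordinates. So $C_+^k$ is legal, and it permutes the colors by $\Pi^k$.

If $K\nmid k$, Lemma 2 gives a slot $(u,d)$ whose color is not $d$, with $2\le u\le n-2$ and $d\in T'$. By (6), the steps $e_n,\dots,e_3$ amount to applying $B'_n,\dots,B'_3$. These matrices move no slot with coordinate $d$. They average in turn the consecutive pairs in the list
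$$(0,d),\ (n-1,d),\ \dots,\ (2,d).$$
The first slot in this list has color $d$, and $(u,d)$ does not. One of the steps is therefore illegal. ∎

### 4.3 Proof of Theorem 1

*Holonomy.* Let $W_v\in\mathbb R^{n\times n}$ average the two endpoints of $e_v$, and put $H=W_n\cdots W_1$. By (4), $P_{C_+}$ acts as $H$ on each coordinate in $T$ and as $\Pi$ on the other slots. By (6), $P_{C_-}$ acts as $H^\top$ on each coordinate in $T'$ and permutes the other slots.

Since $H$ is doubly stochastic, $wP_{C_+}^k$ agrees with $w$ on the coordinates in $T$. Lemma 2, applied to $-k$, shows that it equals $w$ if $K\mid k$, and that otherwise it differs from $w$ in a slot whose coordinate lies in $T'$. Thus $\operatorname{ord}_wC_+=K$. By Lemma 1, $\operatorname{ord}_wC_-=K$ as well.

Every element of the orbit of $C_-$ agrees with $w$ on the coordinates in $T'$. Hence the two orbits meet only in $w$, and the network is $w$-holonomic. Moreover,
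$$\eta\ge\tfrac12w_{\min}=\frac1{N(m+1)}\ge N^{-2}.$$

*Exhaustive allowable schedules converge.* The block $C_+^K$ acts as $H^K$ on each coordinate in $T$ and as the identity elsewhere. The block $C_-^K$ acts as $(H^\top)^K$ on each coordinate in $T'$ and as the identity elsewhere.

The $W_v$ are orthogonal projections whose ranges intersect in $\mathbb R\mathbf 1$. Their product preserves the Euclidean norm of a vector only if each of them fixes that vector, so $\|H-J\|_2<1$. As $T\cup T'=[s]$, the products at the ends of blocks converge to $L_s$ whenever both blocks occur infinitely often. For random blocks this happens almost surely, so $\mathcal L=\{L_s\}$. This proves assertion 1 and the "if" part of assertion 2.

*No other schedule converges.* Let $L_s$ be an accumulation point of $P_\gamma(t)$. By Lemma 3, $\gamma$ is legal. By Lemma 4, it is a concatenation of laps. By Lemma 5, each finite maximal run of laps in one direction has length divisible by $K$. So $\gamma$ is allowable.

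Suppose that it is not exhaustive. By symmetry, assume that the block $C_-^K$ occurs exactly $j<\infty$ times. After its last occurrence, the product acts on coordinate $s$ as $(H^\top)^{Kj}$.

This matrix is not $J$. For $j=0$ this is clear. For $j\ge1$, equality would force $H$ to have spectrum $\{1,0,\dots,0\}$ and hence trace $1$. But each agent lies on two edges, so each diagonal entry of $H$ is at least $\frac14$, and $\operatorname{tr}H\ge n/4>1$.

Thus $(H^\top)^{Kj}$ has an entry greater than $1/n$. The remaining laps of $C_+$ move the corresponding row of the product, but never average it. All entries of $L_s$ in the columns of coordinate $s$ are at most $1/n$. So $P_\gamma(t)$ stays a fixed distance away from $L_s$, a contradiction. This proves assertion 2.

*The lower bound.* Let $\gamma$ have length at most $nK$. If it is not legal, Lemma 3 applies. Otherwise, by Lemmas 4 and 5 and up to symmetry, one of the following holds:

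- $\gamma$ is a prefix of $C_+^K$;
- $\gamma$ is $C_+^k$ with $1\le k<K$, followed by a prefix of $e_n\cdots e_4$.

Laps of $C_+$ never average the initial value of the slot $(1,s)$, and the edges $e_n,\dots,e_4$ do not meet agent $1$. So in both cases the column of $P_\gamma$ indexed by $(1,s)$ contains a $1$. The entries of $L_s$ in this column are at most $1/n$, whence $\|P_\gamma-L_s\|_\infty\ge1-1/n>1/n$. This proves assertion 3.

*The size of $K$.* We have $h\ge s/3$ and $n-3\ge2n/5$, so $F\ge2N/15$. Also $m-s\le\min(n,m)\le\sqrt N$. Assertion 4 now follows from (2). ∎

### 4.4 Proof of Theorem 2

We work with any nonempty finite family of finite schedules, again called blocks, each of length at most $\ell$ and each with a product that fixes $w$. Flows, $\eta$ and $\mathcal L$ are defined as before. Let $\mathcal Q$ be the set of all products of block matrices, including $I$.

Write $\|x\|_\nu^2=\sum_i\nu(i)x_i^2$. Orthogonality and adjoints refer to $\|\cdot\|_w$. For a stochastic matrix $A$ and a nonnegative row vector $\nu$, expanding the square gives
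$$\|x\|_{\nu A}^2-\|Ax\|_\nu^2=\sum_{i,j}\nu(i)A_{ij}\big(x_j-(Ax)_i\big)^2. \tag{7}$$
So each $Q\in\mathcal Q$ is nonexpansive for $\|\cdot\|_w$, and
$$\mathcal N(Q):=\{x:\|Qx\|_w=\|x\|_w\}$$
is the space of vectors that are constant on the support of each row of $Q$.

Consequently $\mathcal V:=\bigcap_{Q\in\mathcal Q}\mathcal N(Q)$ is the space of vectors that are constant on the parts of some partition of the slots. We call these parts *clusters*. The orthogonal projection $\Omega$ onto $\mathcal V$ takes the $w$-weighted average on each cluster.

**Proposition 1.** *The set $\{Q\Omega:Q\in\mathcal Q\}$ is a finite group, and it equals $\mathcal L$ almost surely. For $0<\varepsilon<1$, some concatenation of blocks of length at most $5\ell N^4\eta^{-1}\ln(1/(\eta\varepsilon))$ has a product within $\varepsilon$ of this set in the norm $\|\cdot\|_\infty$.*

*Proof.* **Step 1: invariance.** Each $Q\in\mathcal Q$ maps $\mathcal V$ isometrically into itself, hence onto itself. The operator $I-Q^*Q$ is positive semidefinite and its quadratic form vanishes on $\mathcal V$, so $Q^*Qx=x$ for $x\in\mathcal V$. Therefore $Q\mathcal V^\perp\subseteq\mathcal V^\perp$, and $Q$ commutes with $\Omega$.

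A $0$–$1$ vector in $\mathcal V$ is constant on the row supports of $Q$, so its image is again a $0$–$1$ vector in $\mathcal V$. Thus $Q$ permutes a finite spanning subset of $\mathcal V$. It follows that the matrices $Q\Omega$ form a finite group.

**Step 2: a short product $R$ with $\mathcal N(R)=\mathcal V$.** Let $\mathcal V_k$ be the intersection of the spaces $\mathcal N(Q)$ over products of at most $k$ blocks. A vector $x$ lies in $\mathcal V_{k+1}$ exactly when $x\in\mathcal N(Q)$ and $Qx\in\mathcal V_k$ for every block matrix $Q$. So this decreasing chain is constant as soon as two consecutive terms agree. Every term contains $\mathbf 1$, hence $\mathcal V_{N-1}=\mathcal V$.

Start with $R=I$. If $\mathcal N(R)\ne\mathcal V$, pick a nonzero $x\in\mathcal N(R)\cap\mathcal V^\perp$. Then $Rx$ is a nonzero vector in $\mathcal V^\perp$, so some product $Q$ of fewer than $N$ blocks decreases its norm. Hence $\mathcal N(QR)\subsetneq\mathcal N(R)$, and we replace $R$ by $QR$. After fewer than $N$ rounds we obtain a product $R$ of at most $N^2$ blocks with $\mathcal N(R)=\mathcal V$.

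**Step 3: a contraction rate independent of $\ell$.** Let $x\in\mathcal V^\perp$ with $\|x\|_w=1$. Some entry of $x$ has modulus at least $1$, and $x$ has weighted mean zero on the cluster of that entry. So the values of $x$ on this cluster span an interval of length at least $1$. This interval contains two values $\alpha<\beta$ of $x$, with no value of $x$ strictly between them, such that $\beta-\alpha\ge1/N$. The set $S=\{i:x_i\ge\beta\}$ splits the cluster, so $\mathbf 1_S\notin\mathcal V$.

Execute the schedule of $R$ one edge at a time. Let $x^{(t)}$ and $y^{(t)}$ be the images of $x$ and $\mathbf 1_S$ after $t$ steps. Let $\nu_t$ be obtained by concatenating the sequences of Section 2 for the individual blocks.

We claim that at some step $t$, some row $i$ of the local matrix with $\nu_t(i)>0$ has in its support both a slot where $x^{(t-1)}\le\alpha$ and a slot where $x^{(t-1)}\ge\beta$. Suppose not. The support of such a row lies in the support of $\nu_{t-1}$. By induction on $t$, every slot in the support of $\nu_t$ then satisfies
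$$\big(x^{(t)}\ge\beta\text{ and }y^{(t)}=1\big)\quad\text{or}\quad\big(x^{(t)}\le\alpha\text{ and }y^{(t)}=0\big).$$
At the final time $\nu_t=w$ is positive, so $R\mathbf 1_S$ is a $0$–$1$ vector. Hence $\|R\mathbf 1_S\|_w^2=wR\mathbf 1_S=w(S)$, which means that $\mathbf 1_S\in\mathcal N(R)=\mathcal V$. This contradiction proves the claim.

At the step given by the claim, two terms on the right side of (7) contribute at least $\eta(\beta-\alpha)^2/2$ together. Summing (7) over all steps gives
$$\|Rx\|_w^2\le1-\frac{\eta}{2N^2}. \tag{8}$$

**Step 4: conclusion.** By (8) and $\eta\le w_{\min}$,
$$\|R^k-R^k\Omega\|_\infty\le\eta^{-1/2}\exp\Big(-\frac{k\eta}{4N^2}\Big).$$
This is at most $\varepsilon$ for $k=\lceil4N^2\eta^{-1}\ln(1/(\eta\varepsilon))\rceil$. The schedule of $R^k$ has length at most $\ell N^2k$, which gives the stated bound.

Finally, let $P_j$ be the product of $j$ random blocks. Almost surely the word of $R$ occurs infinitely often, so $P_j(I-\Omega)\to0$ by (8). The sequence $P_j\Omega$ is a random walk on the finite group of Step 1, with steps that generate the group. It therefore visits every element infinitely often almost surely. This identifies $\mathcal L$. ∎

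*Proof of Theorem 2.* Blocks have length at most $nK$, so Proposition 1 gives the bound on $\tau$. It remains to show that $K\le g(N)$.

Let $P=P_C$ and $wP^k=w$. The polynomial $z^k-1$ has simple roots, so $w$ is a sum of left eigenvectors of $P$ whose eigenvalues have modulus one. Let $d_1,d_2,\dots$ be the periods of the recurrent classes of $P$. Their sum is at most $N$. By the Perron–Frobenius theorem [13], every eigenvalue of modulus one is a $d_j$-th root of unity for some $j$. Hence $wP^d=w$ for $d=\operatorname{lcm}(d_1,d_2,\dots)\le g(N)$. ∎

To verify Remark 1, apply Proposition 1 with $w$ uniform and with single edges as blocks. Then $\ell=1$ and $\eta\ge a/n$. If $J$ is an accumulation point of products, every $x\in\mathcal V$ satisfies $\|Jx\|_w=\|x\|_w$ and is therefore constant. So $\Omega=J$, and the group is $\{J\}$.

### 4.5 Proof of Theorem 3

*Construction.* Take the consecutive odd primes $p_1=3,\dots,p_r$ for as long as their sum is at most $m/2$, and let $K$ be their product. By (2), $\ln K\sim\sqrt{(m/2)\ln m}$. We assume that $m$ is large enough that $r\ge1$ and $\ln K\le m/8$.

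Let $X$ be the disjoint union of the groups $\mathbb Z/p_i\mathbb Z$, and let $\pi$ add $1$ in each group. Among the slots of agent $1$, choose two disjoint copies $Y=\{Y_\xi\}_{\xi\in X}$ and $Z=\{Z_\xi\}_{\xi\in X}$ of $X$.

The two slots that correspond to $0\in\mathbb Z/p_i\mathbb Z$ are *heavy*, and each has weight $\ln p_i/(4\ln K)\ge2/m$. The heavy slots have total weight $\frac12$. Every other slot of the network has weight $\lambda=1/(2(3m-2r))$, which lies between $1/(6m)$ and $1/(4m)$. Note that $w(Y_\xi)=w(Z_\xi)$ and $w(Y)=w(Z)\ge\frac14$.

The edges $e_1=(0,1)$, $e_2=(1,2)$ and $e_3=(2,0)$ act as follows.

- $A_1$ replaces the values in all slots of agents $0$ and $1$ outside $Y$ by their $w$-weighted average. It then moves the content of $Y_\xi$ to $Z_{\pi\xi}$, and the content of $Z_\xi$ to $Y_\xi$.
- $A_2$ replaces the values in all slots of agents $1$ and $2$ outside $Z$ by their $w$-weighted average. It then moves the content of $Z_\xi$ to $Y_{\pi\xi}$, and the content of $Y_\xi$ to $Z_\xi$.
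- $A_3=I$.

The construction is symmetric under exchanging $e_1$ with $e_2$, agent $0$ with agent $2$, and $Y$ with $Z$.

*Assertion 1.* At each basepoint, the two orientations have the products $A_2A_1$ and $A_1A_2$, in some order.

The matrix $A_2A_1$ acts on $Y$ as $\pi^2$. Outside $Y$, it first takes the $w$-weighted average over agents $0$ and $1$, and then the $w$-weighted average over agents $1$ and $2$. Here we use $w(Y_\xi)=w(Z_\xi)$. Both averages are orthogonal projections for $\|\cdot\|_w$, and both preserve $w$.

So $w(A_2A_1)^k$ agrees with $w$ outside $Y$. It equals $w$ exactly when $K\mid2k$, that is, when $K\mid k$. By symmetry, $A_1A_2$ also has $w$-order $K$, and it changes $w$ only on $Z$. The two orbits thus meet only in $w$.

The two averaged sets overlap and cover the complement of $Y$. Hence a vector whose norm is preserved by $(A_2A_1)^K$ is constant outside $Y$. Likewise, a vector whose norm is preserved by $(A_1A_2)^K$ is constant outside $Z$. Therefore $\mathcal V=\mathbb R\mathbf 1$, and Proposition 1 gives $\mathcal L=\{\mathbf 1w\}$.

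*Assertion 2.* Suppose that $\|P_\gamma-\mathbf 1w\|_\infty\le\varepsilon<\frac14$. Delete all occurrences of $e_3$ from $\gamma$. The remaining schedule is nonempty, and by symmetry we may assume that it starts with $e_1$. Let $j\ge1$ be the length of its longest prefix in which $e_1$ and $e_2$ alternate.

After these $j$ steps, the initial value of $Y_\xi$ has not been averaged. It sits at position $\pi^j\xi$, in $Z$ if $j$ is odd and in $Y$ if $j$ is even. If $\gamma$ ended here, $P_\gamma$ would have an entry equal to $1$. This is impossible, since all entries of $w$ are at most $\frac14$. So step $j+1$ repeats step $j$, and it averages the copy of $X$ that holds these values.

Let $D$ be the set of heavy slots of $Y$ whose prime does not divide $j$, and follow the vector $\mathbf 1_D$. After $j$ steps it is the indicator of $|D|$ slots of weight $\lambda$. Step $j+1$ averages these slots within a set of weight at least $\frac14$. After this step, every entry is at most
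$$4\lambda|D|\le\frac{|D|}{m}\le\frac{w(D)}2.$$
Stochastic matrices do not increase the largest entry of a vector, so the same bound holds for $P_\gamma\mathbf 1_D$. On the other hand, every entry of $\mathbf 1w\mathbf 1_D$ equals $w(D)$. By (1), $\varepsilon\ge w(D)$.

The primes that divide $j$ have product at most $j$. Hence
$$\varepsilon\ge w(D)\ge\frac{\ln K-\ln j}{4\ln K},$$
and so $j\ge K^{1-4\varepsilon}$.

*Assertion 3.* Execute $e_1e_1e_2$, and let $\mu_1,\mu_2,\mu_3$ be the three averages that are computed. Every slot then holds one of these three values.

The average $\mu_2$ gives weight at least $m\lambda\ge\frac16$ to $\mu_1$, through the slots of agent $0$. The average $\mu_3$ gives weight at least $\frac14$ to $\mu_2$, through $Y$. So every entry has the form $\frac1{24}\mu_1+\frac{23}{24}z$, where $z$ is a convex combination of the initial entries. The claim follows. ∎

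## 5 Summary and outlook

We have shown that the allowable sequences of [1] can be the only sequences that achieve average consensus. This happens already on a ring with five-dimensional states. On these networks the $w$-order is a lower bound on the running time of every schedule with error below $1/n$. On all $w$-holonomic networks with inverse polynomial flows, it is also an upper bound up to a polynomial factor. An extension of [1] to further schedules, or a polynomial bound on the averaging time, therefore needs a hypothesis beyond $w$-holonomy.

Three questions remain open.

First, for doubly stochastic matrices the best schedule for average consensus is polynomial when $m=1$ and can be superpolynomial when $m\ge5$. We have not settled $m=2,3,4$.

Second, the sharp constant in Corollary 2.1 comes from a limit that leaves most coordinates unaveraged. For the limit $J\otimes I_m$, with $n$ and $m$ both large, our bounds place the constant in front of $\sqrt{N\ln N}$ between $1/\sqrt2$ and $1$.

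Third, Theorem 3 obtains constant accuracy and holonomy at every basepoint only by letting $m$ grow. We do not know whether either is compatible with a superpolynomial lower bound in fixed dimension.

## References

[1] E. Bayram, M.-A. Belabbas, and T. Başar, "Vector-valued gossip over $w$-holonomic networks," arXiv:2311.04455.

[2] X. Chen, M.-A. Belabbas, and J. Liu, "Gossip over holonomic graphs," *Automatica*, vol. 136, 110088, 2022.

[3] E. Bayram and M.-A. Belabbas, "Constructing stochastic matrices for weighted averaging in gossip networks," *IFAC-PapersOnLine*, vol. 59, no. 4, pp. 85–90, 2025.

[4] S. Boyd, A. Ghosh, B. Prabhakar, and D. Shah, "Randomized gossip algorithms," *IEEE Transactions on Information Theory*, vol. 52, no. 6, pp. 2508–2530, 2006.

[5] A. Nedić, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis, "On distributed averaging algorithms and quantization effects," arXiv:0711.4179.

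[6] P.-Y. Chevalier, J. M. Hendrickx, and R. M. Jungers, "Reachability of consensus and synchronizing automata," arXiv:1505.00144.

[7] V. D. Blondel and A. Olshevsky, "How to decide consensus? A combinatorial necessary and sufficient condition and a proof that consensus is decidable but NP-hard," *SIAM Journal on Control and Optimization*, vol. 52, no. 5, pp. 2707–2726, 2014.

[8] P.-Y. Chevalier, J. M. Hendrickx, and R. M. Jungers, "Tight bounds for consensus systems convergence," arXiv:1601.04975.

[9] V. D. Blondel, R. M. Jungers, and A. Olshevsky, "On primitivity of sets of matrices," arXiv:1306.0729.

[10] B. Gerencsér, V. V. Gusev, and R. M. Jungers, "Primitive sets of nonnegative matrices and synchronizing automata," arXiv:1602.07556.

[11] V. Yu. Protasov and A. S. Voynov, "Sets of nonnegative matrices without positive products," *Linear Algebra and its Applications*, vol. 437, pp. 749–765, 2012.

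[12] E. Landau, "Über die Maximalordnung der Permutationen gegebenen Grades," *Archiv der Mathematik und Physik* (3), vol. 5, pp. 92–103, 1903.

[13] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. Cambridge University Press, 2012.
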